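# A Short Proof of the Gain Bound for Quantized Training of Gradient Boosting Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Boosting Decision Trees (GBDT) can be trained on gradients that are randomly rounded to a few bits. The supporting theorem, due to Shi, Ke, Chen, Zheng and Liu, says that a weakly learnable leaf either contributes little to the prediction or has accurately estimated split gains. In this paper, we give a simpler proof of that theorem. The square root of a gain is a seminorm of the gradient vector, so the triangle inequality reduces the theorem to a single ratio of noise to signal. The proof uses the original assumptions and implies the original inequality with its exact constants. It also gives more: (1) the bound no longer depends on the sizes of the two children; (2) the leading term is proportional to $1/\gamma_s$ instead of $1/\gamma_s^2$, where $\gamma_s$ is the weak-learning edge; (3) the same argument covers non-constant hessians and the split that the algorithm actually selects.

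## 1 Introduction

GBDT [1, 2, 3] is a standard method for tabular data, and much of its training time goes into summing gradients. Shi et al. [4] showed that these sums can be taken over integers of 2 to 4 bits, provided that the rounding is stochastic. Their main theorem [4, Theorem 5.3] bounds the resulting error in the gain of a split, relative to the best gain available in the leaf.

The proof in [4] works child by child. It first bounds the best gain from below by dividing the samples into four majority and minority classes. It then expands the perturbed loss of a child into a cross term and a quadratic term, and compares each with a different form of that lower bound. Finally it adds up the four resulting terms. The cross term is the costly step. There the gradient sum of one child is replaced by the total absolute gradient of the parent, which must then be converted back into a gain.

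In this paper, we remove this calculation by taking square roots. Up to a constant factor, the square root of the gain is the length of a vector in the plane that depends linearly on the gradients. Rounding adds a noise vector, whose length has a bound independent of the number of samples. The unperturbed vector is no longer than that of the best split, by the definition of the best split. So if the noise is at most $\rho$ times the best length, the relative error of the gain is at most $2\rho+\rho^2$. The cross term needs no estimate of its own, and weak learnability is used only once.

The complete proof is in Appendix B.1. It has four one-line displays, against thirteen displays in [4]. Beyond the triangle and Cauchy–Schwarz inequalities it uses only Hoeffding's inequality, which [4] also uses.

## 2 Related Work

The closest work is that of Shi et al. [4], and theirs is the only earlier proof of the theorem that we know of. The algorithm, the assumption and the form of the statement are theirs. We also keep three elements of their argument: the case distinction on the mean absolute gradient, the value of the lower bound on the best gain, and the use of Hoeffding's inequality [5] with a union bound. We derive all that we need of these below. The difference is in the passage from gradient sums to gains, which occupies most of their proof and is one application of the triangle inequality in ours.

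The geometric view of trees and boosting is well established. Klusowski [6] and Klusowski and Tian [7] describe the CART criterion through the correlation between the response and a stump. Grubb and Bagnell [8] express the edge of a weak classifier as an inner product with the gradient, and we use this identity in place of the majority and minority classes. Zozoulenko et al. [9] analyze Newton boosting in a norm induced by the hessian, which matches the weighting in Appendix B.3. In change-point detection, it is standard to decompose the unsquared CUSUM statistic into signal and noise and to take a union bound over the noise, as Fryzlewicz [10] does. These works do not treat gradient quantization. Our contribution is to use this viewpoint to shorten and sharpen the analysis of [4].

## 3 Preliminaries of GBDT

We fix one boosting iteration on $N$ samples and follow the notation of [4]. Sample $i$ has gradient $g_i$ and hessian $h_i\ge 0$. We identify a leaf $s$ with its set of sample indices, and write

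$$
n_s=|s|,\qquad G_s=\sum_{i\in s}g_i,\qquad H_s=\sum_{i\in s}h_i .
$$

The leaf value that minimizes the second-order approximation of the loss is $w_s^*=-G_s/H_s$.

A leaf $s$ has finitely many candidate splits $\pi=(s\to s_1,s_2)$. Each is a partition of $s$ into two children with positive hessian sums. The gain of $\pi$ and the best gain in $s$ are

$$
\mathcal G_\pi=\frac{G_{s_1}^2}{2H_{s_1}}+\frac{G_{s_2}^2}{2H_{s_2}},\qquad \mathcal G_s^*=\max_\pi \mathcal G_\pi . \tag{1}
$$

As in [4, Section 5], the parent's term $G_s^2/(2H_s)$ is not subtracted, since it is common to all splits of $s$.

## 4 Quantized Gradients

### 4.1 Stochastic Rounding

Let $B\ge2$ be the number of bits and let $M=\max_{i\in[N]}|g_i|$. The grid spacing is

$$
\delta_g=\frac{M}{2^{B-1}-1}\le\frac{M}{2^{B-2}} . \tag{2}
$$

Independently for each $i$, the number $g_i/\delta_g$ is rounded down or up to an integer $\widetilde g_i$ in such a way that $\mathbb E[\widetilde g_i]=g_i/\delta_g$. The errors $e_i=\delta_g\widetilde g_i-g_i$ are therefore independent and have mean zero, and each lies in a fixed interval of length $\delta_g$.

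Hoeffding's inequality [5, Theorem 2] applies to such variables. If $X_1,\dots,X_m$ are independent, have mean zero, and each lies in a fixed interval of length $c$, then for every $\lambda>0$,

$$
P\left(\frac1{\sqrt m}\Big|\sum_{i=1}^m X_i\Big|>c\sqrt{\lambda/2}\right)\le 2\exp(-\lambda). \tag{3}
$$

### 4.2 Estimated Gains and Leaf-Value Refitting

The estimated gain $\widetilde{\mathcal G}_\pi$ is obtained from (1) by using $g_i+e_i$ in place of $g_i$. Constant hessians are left unrounded. The algorithm splits a leaf by maximizing $\widetilde{\mathcal G}_\pi$. Once the tree is complete, refitting gives each final leaf $t$ the value $w_t^*$ computed from the unrounded data.

## 5 Theoretical Analysis

We state and discuss the results here, and prove them in Appendix B. In this section all hessians equal a constant $h>0$, so $H_t=hn_t$ for every leaf $t$.

**Definition 5.1** (Edge of a Stump) A stump on leaf $s$ is a vector $f\in\{-1,1\}^s$ that is constant on each child of some candidate split of $s$. It misclassifies sample $i$ if $f_i\ne\operatorname{sign}(g_i)$, where $\operatorname{sign}(0)=1$. It has edge $\gamma$ if the misclassified samples carry a fraction $\frac12-\gamma$ of the total weight $\sum_{i\in s}|g_i|$, which is required to be positive.

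**Assumption 5.2** (Weak Learnability [4]) Some stump on leaf $s$ has edge $\gamma_s>0$.

Note that $\gamma_s\le\frac12$ by definition.

**Theorem 5.3** Let the hessians equal $h>0$, let leaf $s$ satisfy Assumption 5.2, and use stochastic rounding and leaf-value refitting. Given $\epsilon>0$ and $0<\delta<1$, put

$$
L=\ln\frac4\delta,\qquad \rho=\frac{M\sqrt L}{2^{B-1}\gamma_s\,\epsilon\sqrt{n_s}} .
$$

Then one or both of the following statements is true.

1. However the tree is grown below $s$, its mean absolute prediction over the samples of $s$ is at most $\epsilon/h$.
2. Each split $\pi=(s\to s_1,s_2)$ satisfies, with probability at least $1-\delta$,

$$
\frac{\big|\widetilde{\mathcal G}_\pi-\mathcal G_\pi\big|}{\mathcal G_s^*}\le 2\rho+\rho^2, \tag{4}
$$

and consequently

$$
\frac{\big|\widetilde{\mathcal G}_\pi-\mathcal G_\pi\big|}{\mathcal G_s^*}\le
\frac{M\sqrt{2L}}{\gamma_s^2\,\epsilon\,2^{B-1}}\left(\frac1{\sqrt{n_{s_1}}}+\frac1{\sqrt{n_{s_2}}}\right)+\frac{M^2L}{\gamma_s^2\,\epsilon^2\,n_s\,4^{B-2}} . \tag{5}
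$$

With inequality (5), this is Theorem 5.3 of [4], which has no content for $\delta\ge1$. As in [4], the leaf and the split are fixed, and the probability is over the rounding.

Inequality (4) shows that a split need not be balanced for its gain to be well estimated. Consider the example of [4], in which $n_s=10^7$, $\epsilon=M/10$, $\gamma_s=0.2$, $\delta=0.1$ and $B=3$. For two equal children, (5) gives about $0.15$ and (4) gives about $0.015$. If one child has only $1000$ samples, (5) rises to about $5.4$, while (4) is unchanged.

During training, both the leaf and the selected split depend on the rounding. Because our estimate is the same for all splits of a leaf, a union bound handles this dependence.

**Corollary 5.4** Let the hessians be constant, and let all candidate splits come from $K$ feature–threshold pairs fixed before rounding. Fix $\epsilon>0$, $0<\delta<1$ and an integer $d\ge1$. Let $\rho_s'$ be $\rho$ with $L$ replaced by $L+d\ln(2K)$. With probability at least $1-\delta$, the following holds simultaneously for all leaves $s$ of depth less than $d$. If $s$ satisfies Assumption 5.2 and statement 1 fails for $s$, then the selected split $\hat\pi$ has

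$$
\mathcal G_{\hat\pi}\ge(1-4\rho_s')\,\mathcal G_s^* .
$$

Shi et al. also prove a version of their theorem for non-constant hessians. We recover it in Appendix B.3, with the bound divided by three.

## 6 Discussion and Future Work

The effect of stochastic rounding is easiest to measure on the square root of the gain. On that scale, with constant hessians, the noise has a bound that does not depend on the leaf or the split, while weak learnability makes the signal grow like $\sqrt{n_s}$. The theorem of Shi et al. follows by comparing the two. Like the original theorem, our results concern a single boosting iteration. We have not studied how the errors accumulate over many iterations, and Corollary 5.4 may be a useful starting point for that question.

## References

[1] J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232, 2001.

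[2] T. Chen and C. Guestrin. XGBoost: a scalable tree boosting system. In *KDD*, 2016.

[3] G. Ke, Q. Meng, T. Finley, T. Wang, W. Chen, W. Ma, Q. Ye, and T.-Y. Liu. LightGBM: a highly efficient gradient boosting decision tree. In *NeurIPS*, 2017.

[4] Y. Shi, G. Ke, Z. Chen, S. Zheng, and T.-Y. Liu. Quantized training of gradient boosting decision trees. In *NeurIPS*, 2022. arXiv:2207.09682.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[6] J. M. Klusowski. Sparse learning with CART. In *NeurIPS*, 2020. arXiv:2006.04266.

[7] J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. arXiv:2104.13881.

[8] A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. In *ICML*, 2011. arXiv:1105.2054.

[9] N. Zozoulenko, D. Falkowski, T. Cass, and L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

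[10] P. Fryzlewicz. Wild binary segmentation for multiple change-point detection. *Annals of Statistics*, 42(6):2243–2281, 2014. arXiv:1411.0858.

## A Summary of Appendix

Appendix B.1 contains the whole proof of Theorem 5.3. Appendices B.2 and B.3 prove the two extensions, which that proof does not use.

## B Theoretical Analysis

### B.1 Proof of Theorem 5.3

For a split $\pi=(s\to s_1,s_2)$ and $x\in\mathbb R^N$, let $\|x\|_\pi$ be the Euclidean length of

$$
\Big(\frac1{\sqrt{n_{s_1}}}\sum_{i\in s_1}x_i,\ \ \frac1{\sqrt{n_{s_2}}}\sum_{i\in s_2}x_i\Big). \tag{6}
$$

This vector is linear in $x$, so $\|\cdot\|_\pi$ obeys the triangle inequality. Put $R=\max_\pi\|g\|_\pi$. Then $2h\,\mathcal G_\pi=\|g\|_\pi^2$, $\ 2h\,\widetilde{\mathcal G}_\pi=\|g+e\|_\pi^2$ and $2h\,\mathcal G_s^*=R^2$.

*Signal.* After refitting, the absolute predictions in a final leaf $t$ sum to $|G_t|/h\le\sum_{i\in t}|g_i|/h$. So statement 1 holds unless $\sum_{i\in s}|g_i|>\epsilon n_s$, which we now assume. Let $f$ be the stump of Assumption 5.2, with split $\sigma=(s\to a,b)$. The product $f_ig_i$ equals $-|g_i|$ on misclassified samples and $|g_i|$ on the others. By this and Cauchy–Schwarz,

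$$
2\gamma_s\epsilon n_s<2\gamma_s\sum_{i\in s}|g_i|=\sum_{i\in s}f_ig_i\le|G_a|+|G_b|\le\sqrt{n_a+n_b}\,\|g\|_\sigma\le\sqrt{n_s}\,R . \tag{7}
$$

*Noise.* Fix $\pi$ and take $x=e$ in (6). By (3), each coordinate exceeds $\delta_g\sqrt{L/2}$ in absolute value with probability at most $\delta/2$. So with probability at least $1-\delta$, using (2) and (7),

$$
\|e\|_\pi\le\delta_g\sqrt L\le\rho\cdot2\gamma_s\epsilon\sqrt{n_s}\le\rho R . \tag{8}
$$

*Triangle inequality.* On this event, $\|g+e\|_\pi$ is within $\rho R$ of $\|g\|_\pi$, and $\|g\|_\pi\le R$. Hence

$$
\big|\,\|g+e\|_\pi^2-\|g\|_\pi^2\,\big|\le\rho R\,(2R+\rho R). \tag{9}
$$

Dividing by $R^2$ gives (4). The right side of (5) equals $\frac{\sqrt2}{\gamma_s}\big(\sqrt{n_s/n_{s_1}}+\sqrt{n_s/n_{s_2}}\big)\rho+4\rho^2$, which is at least $2\rho+\rho^2$. ∎

### B.2 Proof of Corollary 5.4

A possible leaf of depth $k$ is specified by $k$ choices of a feature–threshold pair and a side. So the number of pairs $(s,\pi)$ with $s$ of depth less than $d$ is at most $K\sum_{k<d}(2K)^k\le(2K)^d$. This family does not depend on the rounding, and neither do the two conditions on $s$.

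Apply (8) with $\delta/(2K)^d$ in place of $\delta$ to every pair whose leaf meets those conditions. With probability at least $1-\delta$, all such pairs satisfy $\|e\|_\pi\le\rho_s'R$, where $R$ is the quantity of Appendix B.1 for the leaf $s$. Let $\pi^*$ be a best split of $s$. Since $\hat\pi$ maximizes $\|g+e\|_\pi$,

$$
\|g\|_{\hat\pi}\ge\|g+e\|_{\hat\pi}-\rho_s'R\ge\|g+e\|_{\pi^*}-\rho_s'R\ge(1-2\rho_s')R .
$$

With $z=\|g\|_{\hat\pi}/R$, we get $\mathcal G_{\hat\pi}/\mathcal G_s^*=z^2\ge2z-1\ge1-4\rho_s'$. ∎

### B.3 Non-constant Hessians

Now the hessians are also rounded stochastically, independently across samples, with spacing $\delta_h=\max_i h_i/(2^B-2)$. Write $\xi_i$ for their rounding errors. The estimate $\widetilde{\mathcal G}_\pi$ uses $g_i+e_i$ and $h_i+\xi_i$ in (1). Let $\bar h_t=H_t/n_t$.

**Theorem B.3.1** Let leaf $s$ satisfy Assumption 5.2, and use stochastic rounding and leaf-value refitting. Let $\epsilon>0$, $0<\delta<1$ and $\Lambda=\ln(8/\delta)$. Then one or both of the following statements is true.

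1. However the tree is grown below $s$, the $h_i$-weighted mean of its absolute predictions over $s$ is at most $\epsilon$.
2. Each split $\pi=(s\to s_1,s_2)$ with $n_{s_j}\ge8\delta_h^2\Lambda/\bar h_{s_j}^2$ for $j=1,2$ satisfies, with probability at least $1-\delta$,

$$
\frac{\big|\widetilde{\mathcal G}_\pi-\mathcal G_\pi\big|}{\mathcal G_s^*}\le\frac{T_1+T_2+T_3}{3},
$$

where

$$
T_1=\frac{\delta_g\sqrt{2\Lambda}}{\gamma_s^2\epsilon}\sum_{j=1}^2\frac1{\bar h_{s_j}\sqrt{n_{s_j}}},\qquad
T_2=\frac{H_s\delta_h\sqrt{2\Lambda}}{2\gamma_s^2}\sum_{j=1}^2\frac1{\bar h_{s_j}^2n_{s_j}^{3/2}},\qquad
T_3=\frac{\delta_g^2\Lambda}{\gamma_s^2\epsilon^2H_s}\sum_{j=1}^2\frac1{\bar h_{s_j}} .
$$

Theorem B.3.1 of [4] is the same statement with the bound $T_1+T_2+T_3$.

**Proof of Theorem B.3.1** Replace $n_{s_j}$ by $H_{s_j}$ in (6), so that $2\mathcal G_\pi=\|g\|_\pi^2$ and $2\mathcal G_s^*=R^2$. Since $H_t|w_t^*|=|G_t|$, statement 1 holds unless $\sum_{i\in s}|g_i|>\epsilon H_s$. In that case (7), with $H$ in place of $n$ throughout, gives $R>2\gamma_s\epsilon\sqrt{H_s}$.

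Apply (3) with $\lambda=\Lambda$ to the sums of the $e_i$ and of the $\xi_i$ over each child. With probability at least $1-\delta$ all four bounds hold. They give $\|e\|_\pi\le uR$ and $\big|\sum_{i\in s_j}\xi_i\big|\le\eta H_{s_j}$ for $j=1,2$, where

$$
u=\Big(\frac{\delta_g^2\Lambda}{8\gamma_s^2\epsilon^2H_s}\sum_{j=1}^2\frac1{\bar h_{s_j}}\Big)^{1/2},\qquad
\eta=\max_j\frac{\delta_h\sqrt{\Lambda/2}}{\bar h_{s_j}\sqrt{n_{s_j}}} .
$$

The hypothesis on $n_{s_j}$ says that $\eta\le\frac14$. Rounding multiplies each denominator in (1) by a factor in $[1-\eta,1+\eta]$. Therefore $2\widetilde{\mathcal G}_\pi=\theta\,\|g+e\|_\pi^2$ for some $\theta\in[\frac1{1+\eta},\frac1{1-\eta}]$, and in particular $\theta\le\frac43$ and $|\theta-1|\le\frac43\eta$. By (9) with $u$ in place of $\rho$,

$$
\frac{\big|\widetilde{\mathcal G}_\pi-\mathcal G_\pi\big|}{\mathcal G_s^*}\le\theta\,(2u+u^2)+|\theta-1|\le\frac43\,(2u+u^2+\eta).
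$$

It remains to compare terms. We have $u^2=T_3/8$. The inequalities $H_s\ge\bar h_{s_j}n_{s_j}$ and $\sqrt{p+q}\le\sqrt p+\sqrt q$ give $u\le\gamma_sT_1/4\le T_1/8$. The first of them also gives $\eta\le\gamma_s^2T_2\le T_2/4$. So the last display is at most $T_1/3+T_2/3+T_3/6$. ∎
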